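# The Steiner ratio of rigid graphs in higher dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a complete graph with metric edge lengths and a set $T$ of terminals, the shortest $T$-rigid subgraph problem asks for a shortest subgraph that contains $T$ and is generically rigid in $\mathbb{R}^d$. In the local version it suffices that all pairs of terminals are linked. The Steiner ratio compares the optimum with the best solution on vertex set $T$. Jordán, Kobayashi, Mahara and Makino showed that this ratio lies between $\frac13$ and $\frac12$ in the plane. They suggested bounding it for $d\ge 3$ and proposed the local version.

We prove that the Steiner ratio of the metric shortest $T$-rigid subgraph problem in $\mathbb{R}^3$ is exactly $\frac12$. We also prove that for every $d$ the Steiner ratios of this problem and of its local version lie between $\frac{d+1}{4d}$ and $\frac12$. Thus non-terminal vertices never save a factor of more than four, whatever the dimension.

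**Keywords:** Steiner ratio; Rigid graph; Rigidity matroid; Linked pair

## 1 Introduction

Let $d$ be a positive integer. We write $\operatorname{rk}$ and $\operatorname{cl}$ for the rank function and the closure operator of the $d$-dimensional generic rigidity matroid. Two vertices $x,y$ of a graph $H$ are *linked* if $xy\in\operatorname{cl}(E(H))$. The graph is *rigid* if all its vertex pairs are linked.

A *metric instance* consists of a complete graph $G=(V,E)$, a terminal set $T\subseteq V$ with $|T|\ge2$, and a length function $w:E\to\mathbb{R}_+$ satisfying the triangle inequality. Let $H$ be a subgraph of $G$ with $T\subseteq V(H)$, and let $w(H)$ be its total length. We call $H$ *$T$-rigid* if it is rigid, and *locally $T$-rigid* if any two terminals are linked in $H$.

Let $L_d(T)$ be the length of a shortest rigid spanning subgraph of $G[T]$. The *Steiner ratio* $\rho_d$ is the infimum of $w(H)/L_d(T)$ over all metric instances with $L_d(T)>0$ and all $T$-rigid subgraphs $H$. We define $\rho_d^{\rm loc}$ in the same way, using locally $T$-rigid subgraphs. Clearly $\rho_d^{\rm loc}\le\rho_d$.

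### 1.1 Previous work

For $d=1$ rigidity means connectivity, and we obtain the Steiner tree problem. Here $\rho_1=\frac12$, where the lower bound is due to Moore, see [4].

The closest earlier work is that of Jordán, Kobayashi, Mahara and Makino [6], who introduced the Steiner problem for count matroids. For the count $(k,k+1)$ and at least $2k$ terminals, they showed that the best solution on $T$ is within a factor $k+1$ of the metric optimum. Their proof decomposes a solution into trees, shortcuts one tree to a tour of the terminals, and takes a power of this tour. With an example, the case $k=2$ gives $\frac13\le\rho_2\le\frac12$.

In their concluding remarks they suggest looking for bounds on the Steiner ratio for $d\ge3$, where the rigidity matroid is not a count matroid. They also introduce the local version, which differs from the original problem only for $d\ge3$. We know of no earlier bounds in these dimensions. We refer to [3] for a survey of rigidity matroids.

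### 1.2 Motivation and new results

The factor $k+1$ in [6] grows with the number of degrees of freedom of a vertex. It is therefore natural to ask whether $\rho_d$ tends to zero, and how far the analysis can be improved in three-space. The local version presents a further difficulty: a feasible solution may be flexible, so Maxwell's edge count is not available.

Our first result is a lower bound that matches the natural example in $\mathbb{R}^3$.

**Theorem 1.1.** *We have $\rho_3=\frac12$.*

Our second result is a lower bound that does not deteriorate with the dimension and also covers the local version.

**Theorem 1.2.** *For every $d\ge1$,*
$$\frac14<\frac{d+1}{4d}\le\rho_d^{\rm loc}\le\rho_d\le\frac12 .$$

Both proofs grow balls around the terminals and integrate over the radius, as in the moat-growing method for Steiner forests [1, 5]. Degrees of freedom take the place of connected components.

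For Theorem 1.1 we record the radius at which each edge of a solution becomes redundant. The main step is a counting lemma for the three-dimensional rigidity matroid (Section 3). For Theorem 1.2 we assign a cut of the solution to each degree of freedom, and use genericity to show that these cuts are large (Section 4). Neither proof needs a combinatorial characterization of rigidity.

## 2 Preliminary results

Throughout the paper $n=|T|$, $w(vv)=0$, and
$$D=\binom{d+1}{2},\qquad \lambda_j=\max\{d+1-j,0\},\qquad g(j)=\lambda_1+\dots+\lambda_j .$$
Thus $g(0)=0$ and $g(j)=D-\binom{\lambda_j}{2}$. In particular, $g(j)=D$ for $j\ge d$.

### 2.1 Motions

We use the standard projective description of infinitesimal motions, see [2]. Choose points $q_v\in\mathbb{R}^d$, $v\in V$, with algebraically independent coordinates, and put $p_v=(q_v,1)\in W=\mathbb{R}^{d+1}$. Any $d+1$ or fewer of these vectors are linearly independent.

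A *velocity* of $v$ is a linear functional $u_v\in W^*$ with $u_v(p_v)=0$. The *strain* of a pair $xy$ under an assignment $u$ of velocities is
$$u_x(p_y)+u_y(p_x).$$
A *motion* of a graph is an assignment under which every edge has zero strain. An ordinary velocity vector $\dot q_v$ corresponds to the functional $u_v(q,1)=\dot q_v\cdot(q-q_v)$, and then the strain equals $-(\dot q_x-\dot q_y)\cdot(q_x-q_y)$. Hence the strains represent the rigidity matroid, and the motions of $H$ form a space of dimension $d|V(H)|-\operatorname{rk}(H)$.

Let $\mathcal A$ be the $D$-dimensional space of alternating bilinear forms on $W$. Each $\omega\in\mathcal A$ gives a *trivial* motion $u_v=\omega(p_v,\cdot)$. We say that $\omega$ *fixes* $v$ if $\omega(p_v,\cdot)=0$. The forms fixing every vertex of a set $J$ constitute a space $\mathcal A_J$ of dimension $D-g(|J|)$.

For a vertex set $X$, let $\omega^X$ be the assignment that equals $\omega(p_v,\cdot)$ for $v\in X$ and is zero elsewhere. Its strain on a pair $xy$ with $x\in X$ and $y\notin X$ is $\omega(p_x,p_y)$. All other strains are zero.

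We need the following well-known facts, see e.g. [3].

* Every motion of a complete graph on $j$ vertices is trivial, and its rank is $dj-g(j)$.
* The graph $K_{d+2}$ is a circuit.
* Adding a new vertex of degree $j\le d$ increases the rank by $j$.

By the first fact, $H$ is locally $T$-rigid if and only if every motion of $H$ restricts to a trivial motion of $T$.

### 2.2 An integral formula

For $r\ge0$ let $G_r$ be the graph on $T$ whose edges are the pairs of length at most $2r$. For $v\in V$ put
$$B_r(v)=\{t\in T: w(tv)\le r\}.$$
By the triangle inequality, $B_r(v)$ is a clique of $G_r$. Let
$$k(r)=dn-g(n)-\operatorname{rk}(G_r).$$

**Lemma 2.1.** $L_d(T)=2\int_0^\infty k(r)\,dr$.

*Proof.* The greedy algorithm finds a shortest base of the rigidity matroid of $G[T]$. This base has $dn-g(n)$ edges, of which $\operatorname{rk}(G_r)$ have length at most $2r$. So exactly $k(r)$ of them are longer than $2r$. Integrating over $r$ gives the formula. □

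### 2.3 An example

The planar example of [6, Section 4] extends directly to all dimensions.

**Proposition 2.2.** *For every $d\ge1$ we have $\rho_d\le\frac12$.*

*Proof.* Take $n\ge d+1$ terminals and $d$ further vertices. Give length 2 to the pairs of terminals and length 1 to all other pairs. Then $L_d(T)=2(dn-D)$. The edges of length 1 form a rigid graph, obtained from $K_d$ by adding vertices of degree $d$. Its length is $dn+\binom d2$. Let $n$ tend to infinity. □

## 3 The Steiner ratio in three dimensions

In this section $d=3$.

### 3.1 A counting lemma

Let $S$ and $T$ be disjoint finite sets. Suppose that each $s\in S$ is given a set $P(s)\subseteq T$ with $|P(s)|\le3$. We call the edges $st$ with $t\in P(s)$ *pins*. For a pair $e=sv$ in $S$, let $\Pi(e)$ be the set of all pairs in $\{s,v\}\cup P(s)\cup P(v)$ other than $e$.

Given a sequence $e_1,\dots,e_m$ of pairs in $S$, let $A_i$ consist of all pins, the edges $e_1,\dots,e_{i-1}$, and the edges in $\Pi(e_1)\cup\dots\cup\Pi(e_i)$. We call the sequence *free* if $e_i\notin\operatorname{cl}(A_i)$ for every $i$.

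**Lemma 3.1.** *Every free sequence $e_1,\dots,e_m$ satisfies*
$$m\le\sum_{s\in S}\bigl(3-|P(s)|\bigr).\tag{1}$$

*Proof.* We use induction on $|S|$. A vertex of $S$ incident with no $e_i$ can be deleted, so we may assume that there is none. Since $K_5$ is a circuit, every $e_i=sv$ satisfies
$$|P(s)\cup P(v)|\le2.\tag{2}$$
In particular, $|P(s)|\le2$ for all $s\in S$.

Suppose first that $P(s)=\{t,t'\}$ for some $s$, and let $e_h=sv$ be the first edge of the sequence at $s$. Delete $s$ and $e_h$, and replace every later edge $e_i=sv'$ by $e_i'=vv'$. Put $e_i'=e_i$ for the other edges. Let $A_i'$ be the sets associated with the new sequence, keeping the original indices.

We check that the new sequence is free. If $e_j=sv'$ is replaced, then $P(v)\cup P(v')\subseteq\{t,t'\}$ by (2), so $\Pi(e_j')\subseteq\Pi(e_h)\cup\Pi(e_j)$. Moreover, $A_j$ contains all pairs in $\{s,v,v',t,t'\}$ other than $e_j$ and $e_j'$. As $K_5$ is a circuit,
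$$\operatorname{cl}(A_j+e_j)=\operatorname{cl}(A_j+e_j').$$
It follows that $A_i'\subseteq\operatorname{cl}(A_i)$ and $e_i'\notin\operatorname{cl}(A_i)$ for all $i\ne h$. So the new sequence is free. Both sides of (1) have decreased by one, and we are done by induction.

We may now assume that $|P(s)|\le1$ for all $s$. The pins form disjoint stars, one for each terminal, so they are independent. Let $N$ be their number.

We build a graph on $S\cup T$, starting from the pins and adding $\Pi(e_i)$ and then $e_i$ in step $i$. We maintain a family $\mathcal B$ of disjoint vertex sets, called *bodies*. Each body is the union of the vertex sets of one or more stars. Each body $B$ has a set $J(B)$ of at most two *joints*, and the following conditions hold after step $i$.

(i) No joint belongs to a body, and every edge of the current graph that leaves a body $B$ ends in $J(B)$.

(ii) The rank of the current graph is at least $N+i+3|T|-\Phi$, where $\Phi=\sum_{B\in\mathcal B}(3-|J(B)|)$.

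By (i), $\omega^B$ is a motion of the current graph for every body $B$ and every $\omega\in\mathcal A_{J(B)}$.

Initially the bodies are the stars and there are no joints, so (i) and (ii) hold with $i=0$. Consider step $i$, with $e_i=sv$. Since the sequence is free, adding $e_i$ increases the rank by one. To maintain (ii), it suffices to show that adding $\Pi(e_i)$ increases the rank by at least the amount by which $\Phi$ decreases.

**Case 1.** The vertices $s$ and $v$ lie in the same body, or neither lies in a body.

No new edge leaves a body, and we keep the bodies and joints unchanged.

**Case 2.** Exactly one of the two vertices, say $s$, lies in a body $B$.

Let $P(s)=\{t\}$. No vertex of $\{v\}\cup P(v)$ lies in a body. Consider the vertices $x$ of this set that are not in $J(B)$, one at a time.

The vectors of the at most four vertices in $J(B)\cup\{t,x\}$ are independent. Hence some $\omega\in\mathcal A_{J(B)}$ has $\omega(p_t,p_x)\ne0$. The motion $\omega^B$ shows that adding the edge $tx\in\Pi(e_i)$ increases the rank. We add this edge and put $x$ into $J(B)$, which decreases $\Phi$ by one. If $J(B)$ reaches size three, we stop and remove $B$ from $\mathcal B$. This removal does not change $\Phi$.

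We then add the remaining edges of the step, and (i) still holds.

**Case 3.** We have $s\in B$ and $v\in B'$ for distinct bodies $B,B'$.

Let $P(s)=\{t\}$, $P(v)=\{t'\}$, $J=J(B)$ and $J'=J(B')$. If $|J\cup J'|\le2$, we replace the two bodies by $B\cup B'$, with joint set $J\cup J'$. Otherwise we remove both from $\mathcal B$. In either case (i) holds after the step, and $\Phi$ decreases by
$$\gamma=3+\min\{3,|J\cup J'|\}-|J|-|J'|\le3 .$$
We show that the edges $tv,tt',st'$ of $\Pi(e_i)$ increase the rank by at least $\gamma$. Note that none of $s,t,v,t'$ is a joint.

Suppose that one of the joint sets, say $J$, has at most one element. The forms in $\mathcal A_J$ are the alternating forms on the quotient of $W$ by the span of the vectors of $J$. In this quotient any three of $p_s,p_t,p_v,p_{t'}$ are independent. Hence $p_t\wedge p_v$, $p_t\wedge p_{t'}$ and $p_s\wedge p_{t'}$ are independent there. So the motions $\omega^B$ with $\omega\in\mathcal A_J$ produce arbitrary strains on the three edges, and the rank increases by three.

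Suppose next that $|J|=|J'|=2$. Let $\omega$ and $\omega'$ span $\mathcal A_J$ and $\mathcal A_{J'}$, respectively. If $J=J'$, then $\gamma=1$, and it suffices to note that $\omega(p_t,p_{t'})\ne0$.

If $J\ne J'$, then $\gamma=2$. The kernels of $\omega(p_t,\cdot)$ and $\omega'(p_t,\cdot)$ are spanned by the vectors of $J+t$ and of $J'+t$. These are distinct hyperplanes, so the two functionals are independent. They can be chosen to depend only on the points of $J\cup J'\cup\{t\}$. By genericity of $q_v$ and $q_{t'}$,
$$\det\begin{pmatrix}\omega(p_t,p_v)&\omega(p_t,p_{t'})\\ \omega'(p_t,p_v)&\omega'(p_t,p_{t'})\end{pmatrix}\ne0 .$$
Thus the motions $\omega^B$ and $(\omega')^{B'}$ produce independent strain vectors on $tv,tt'$, and the rank increases by at least two. This completes Case 3.

Now consider the graph after step $m$. Let $B$ be a body and $t$ a terminal in $B$. The motions $\omega^B$ with $\omega\in\mathcal A_{J(B)}$ give $t$ every velocity that vanishes on the vectors of $J(B)$. So they span a space of dimension at least $3-|J(B)|$. The bodies are disjoint, and therefore the graph has at least $\Phi$ independent motions. Together with (ii), this gives
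$$N+m+3|T|-\Phi\le3|S|+3|T|-\Phi,$$
which is (1). □

### 3.2 The lower bound

**Theorem 3.2.** *In every metric instance, every subgraph $H$ that is $T$-rigid in $\mathbb{R}^3$ satisfies $L_3(T)\le2w(H)$.*

*Proof.* If $n=2$, then $H$ contains a path between the terminals, and the triangle inequality suffices. Let $n\ge3$, and put $S=V(H)-T$.

For $r\ge0$ let $\Gamma_r$ be the graph on $V(H)$ obtained from $G_r$ by joining each $s\in S$ to all of $B_r(s)$. Choose $P_r(s)\subseteq B_r(s)$ of size $\min\{3,|B_r(s)|\}$, and put
$$a(r)=\sum_{s\in S}\bigl(3-|P_r(s)|\bigr).$$
Since $B_r(s)$ is a clique of $G_r$, the edges at $s$ contribute exactly $|P_r(s)|$ to the rank. Hence
$$3|V(H)|-6-\operatorname{rk}(\Gamma_r)=k(r)+a(r).\tag{3}$$

List the edges of $H$ as $e_1,\dots,e_q$ in non-decreasing order of length, and define
$$\tau_i=\min\bigl\{r\ge0: e_i\in\operatorname{cl}(E(\Gamma_r)\cup\{e_1,\dots,e_{i-1}\})\bigr\}.$$
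The minimum exists because $\Gamma_r$ is an increasing, right-continuous step function of $r$ and is rigid for large $r$.

When $e_1,\dots,e_q$ are added to $\Gamma_r$ in this order, $e_i$ increases the rank if and only if $\tau_i>r$. As $H$ is rigid, (3) yields
$$|\{i:\tau_i>r\}|=k(r)+a(r).\tag{4}$$

**Claim 3.3.** *For every $r\ge0$, at most $a(r)$ indices $i$ satisfy $\tau_i>r+w(e_i)$.*

*Proof.* Let $F$ be the subsequence formed by these edges. An edge $e_i$ incident with a terminal belongs to $\Gamma_{w(e_i)}$, so $\tau_i\le w(e_i)$. Thus all edges of $F$ have both ends in $S$. We show that $F$ is free with respect to the sets $P_r(s)$.

Fix $e_i\in F$ and put $r'=r+w(e_i)$. All pins belong to $\Gamma_{r'}$. Let $e_j=sv\in F$ with $j\le i$. Since $w(e_j)\le w(e_i)$, every terminal in $P_r(s)\cup P_r(v)$ is within distance $r'$ of both $s$ and $v$. Hence $\Pi(e_j)\subseteq E(\Gamma_{r'})$.

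Since $\tau_i>r'$, the edge $e_i$ is not in the closure of $E(\Gamma_{r'})\cup\{e_1,\dots,e_{i-1}\}$. So $F$ is free, and Lemma 3.1 applies. □

By (4) and the claim,
$$k(r)\le|\{i:\tau_i-w(e_i)\le r<\tau_i\}|.$$
The integral of the right-hand side over $r\ge0$ is at most $w(H)$. The theorem follows from Lemma 2.1. □

Theorem 3.2 and Proposition 2.2 imply Theorem 1.1.

## 4 A lower bound in every dimension

In this section we prove the following inequality.

**Theorem 4.1.** *Let $d\ge1$, and let $H$ be a subgraph of a metric instance that is locally $T$-rigid in $\mathbb{R}^d$. Let $E_T$ be the set of edges of $H$ with at least one end in $T$. Then*
$$L_d(T)\le2w(H)+\frac{2(d-1)}{d+1}\,w(E_T)\le\frac{4d}{d+1}\,w(H).$$

We may assume that $n\ge d+1$. Indeed, suppose that $n\le d$, and project the points $q_v$ onto their first $n-1$ coordinates. Every motion of the projection lifts to $\mathbb{R}^d$ with the same strains, by padding the velocity vectors with zeros. Hence $H$ is locally $T$-rigid in $\mathbb{R}^{n-1}$. Moreover, $L_d(T)=L_{n-1}(T)=w(G[T])$. So the theorem in dimension $n-1$ implies the theorem in dimension $d$.

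### 4.1 Spaces of alternating forms

The next lemma is a linear algebra form of Vaughan-Lee's bound on commutator subgroups [7]. We include the short proof over $\mathbb{R}$. For a subspace $\mathcal S\subseteq\mathcal A$ and a vector $p\in W$, put $\mathcal Sp=\{\omega(p,\cdot):\omega\in\mathcal S\}$.

**Lemma 4.2.** *If $\kappa=\max_{p\in W}\dim\mathcal Sp$, then $\dim\mathcal S\le\binom{\kappa+1}{2}$.*

*Proof.* We use induction on $\kappa$. If $\kappa=0$, then $\mathcal S=0$. Otherwise choose $p$ with $\dim\mathcal Sp=\kappa$, and let $\mathcal S_1=\{\omega\in\mathcal S:\omega(p,\cdot)=0\}$.

For every $x$ outside a proper subspace of $W$, some member of $\mathcal Sx$ is non-zero on $p$, while every member of $\mathcal S_1x$ vanishes on $p$. Hence $\dim\mathcal S_1x\le\kappa-1$ for these $x$. By lower semicontinuity of rank, this holds for all $x\in W$. Induction gives
$$\dim\mathcal S=\kappa+\dim\mathcal S_1\le\kappa+\binom\kappa2=\binom{\kappa+1}{2}.\qquad\square$$

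### 4.2 A cut for each degree of freedom

Fix $r\ge0$. Let $M$ be the space of motions of $G_r$, which has dimension $K=k(r)+D$. For $B\subseteq T$ let $F(B)\subseteq M^*$ be the span of the functionals $u\mapsto u_t(x)$ with $t\in B$ and $x\in W$.

Since $F(T)=M^*$, we can choose a basis $f_1,\dots,f_K$ of $M^*$ such that each $f_a$ lies in $F(\{t\})$ for some terminal $t$. We fix one such $t$ and call it the *owner* of $a$. Each terminal owns at most $d$ indices. We make these choices depend only on the graph $G_r$.

The *leading index* of a non-zero element of $M^*$ is the largest $a$ for which its coefficient of $f_a$ is non-zero. Let $I(B)$ be the set of leading indices of the non-zero elements of $F(B)$. By Gaussian elimination, $|I(B)|=\dim F(B)$. Clearly $B\subseteq B'$ implies $I(B)\subseteq I(B')$.

Suppose that $t\notin B$ and $B+t$ is a clique of $G_r$ of size $j$. If $u\in M$ vanishes on $B$, then $u_t$ vanishes on the vectors of $B+t$. Such functionals form a space of dimension $\lambda_j$, and therefore
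$$|I(B+t)|-|I(B)|\le\lambda_j .\tag{5}$$
In particular, $|I(B)|\le g(|B|)$ for every clique $B$.

For $1\le a\le K$ define
$$X_a=\{v\in V(H): a\in I(B_r(v))\}.$$
By monotonicity, $X_a$ contains every vertex of $H$ within distance $r$ of the owner of $a$. Let $\delta_H(X)$ be the set of edges of $H$ with exactly one end in $X$, and put
$$c(r)=\sum_{a=1}^K|\delta_H(X_a)|=\sum_{xy\in E(H)}|I(B_r(x))\,\triangle\,I(B_r(y))| .$$

We first bound the total size of these cuts from above.

**Lemma 4.3.** $\int_0^\infty c(r)\,dr\le D\,w(H)$.

*Proof.* Fix an edge $xy$ of $H$. For $t\in T$ and $\theta\in[0,1]$ put
$$h_t(\theta)=(1-\theta)w(tx)+\theta w(ty).$$
Let $h_{(j)}(\theta)$ be the $j$-th smallest of these $n$ numbers. The function $h_{(j)}$ is continuous and piecewise linear, with slopes of absolute value at most $w(xy)$. Let $N_j(r)$ be the number of solutions of $h_{(j)}(\theta)=r$. Then $\int_0^\infty N_j(r)\,dr$ is the total variation of $h_{(j)}$, which is at most $w(xy)$.

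Since $h_t(\theta)+h_{t'}(\theta)\ge w(tt')$, the set $C_\theta=\{t:h_t(\theta)\le r\}$ is a clique of $G_r$. We have $C_0=B_r(x)$ and $C_1=B_r(y)$.

Exclude the finitely many $r$ that equal some $h_t(0)$ or $h_t(1)$, or the value at which two different functions $h_t$ meet. For any other $r$, each change of $C_\theta$ consists of terminals with the same function $h_t$ entering together or leaving together. If the size changes between $i$ and $i'>i$, then $h_{(j)}(\theta)=r$ for all $i<j\le i'$. By (5) and monotonicity, $I(C_\theta)$ changes in at most $\lambda_{i+1}+\dots+\lambda_{i'}$ elements. Consequently
$$|I(B_r(x))\,\triangle\,I(B_r(y))|\le\sum_{j=1}^d\lambda_jN_j(r).$$
The integral of the right-hand side is at most $D\,w(xy)$. Summing over the edges proves the lemma. □

### 4.3 The cuts are large

Let $H_r$ be obtained from $H$ by deleting the edges of $E_T$ that are longer than $r$. Let $\ell(r)$ be the number of deleted edges.

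**Lemma 4.4.** *For every $r\ge0$ we have $D\,k(r)\le c(r)+\binom d2\ell(r)$.*

*Proof.* For a terminal $t$, consider the motions $u$ of $H_r$ that vanish on $T-t$ and satisfy $u_t(p_z)=0$ for all $z\in B_r(t)$. Let $U_t$ be the space of their velocities at $t$, and put $\kappa_t=\dim U_t$.

With $b=|B_r(t)|\ge1$ we have $\kappa_t\le\lambda_b\le d$. Hence
$$|I(B_r(t))|\le g(b)\le D-\binom{\kappa_t}{2}.\tag{6}$$

Number the terminals $t_1,\dots,t_n$ so that the values $\kappa_j=\kappa_{t_j}$ are non-increasing. For a vertex set $X$ put $\lambda(X)=\sum_{t_j\in X}\lambda_j$. These weights sum to $D$, and they will account for the trivial motions.

**Claim 4.5.** *If $t$ is the owner of $a$, then*
$$|\delta_H(X_a)|+\lambda(X_a)+\binom{\kappa_t}{2}\ge D .$$

*Proof.* Put $X=X_a$. Let $\mathcal S_0$ be the space of forms $\omega\in\mathcal A$ with $\omega(p_x,p_y)=0$ for all $xy\in\delta_H(X)$. Then $\dim\mathcal S_0\ge D-|\delta_H(X)|$.

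For $\omega\in\mathcal S_0$, the assignment $\omega^X$ is a motion of $H$. Its restriction to $T$ is therefore a trivial motion, and it vanishes on $T-X$. The trivial motions of $T$ with this property form a space of dimension
$$D-g(|T-X|)\le D-\lambda(T-X)=\lambda(X).$$
Thus the forms in $\mathcal S_0$ that fix every terminal in $X$ constitute a space $\mathcal Z$ with
$$\dim\mathcal Z\ge D-|\delta_H(X)|-\lambda(X).\tag{7}$$

Now let $\mathcal S$ be the space of forms that fix every vertex of $(X\cap T)-t$ and satisfy $\omega(p_x,p_y)=0$ for all $xy\in\delta_H(X)$ not incident with $t$. These equations do not involve $q_t$. By genericity, $\dim\mathcal Sp$ attains its maximum value $\kappa$ at $p=p_t$. By Lemma 4.2, the forms in $\mathcal S$ that fix $t$ span a space of dimension
$$\dim\mathcal S-\kappa\le\binom\kappa2 .$$
This space contains $\mathcal Z$. In view of (7), it remains to show that $\kappa\le\kappa_t$.

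The set $X$ contains every vertex of $H$ within distance $r$ of $t$. So the edges of $\delta_H(X)$ at $t$ are longer than $r$ and are absent from $H_r$. Thus, for every $\omega\in\mathcal S$, the assignment $\omega^X$ is a motion of $H_r$ that vanishes on $T-t$. Since $B_r(t)\subseteq X$, we also have $\omega(p_t,p_z)=0$ for all $z\in B_r(t)$. Therefore $\mathcal Sp_t\subseteq U_t$, as required. □

**Claim 4.6.** $\sum_{j=1}^n(d-\lambda_j)\kappa_j\le d\,\ell(r)$.

*Proof.* Let $M'$ be the space of restrictions to $T$ of the motions of $H_r$. The motions of $H$ have codimension at most $\ell(r)$ among those of $H_r$, and they are trivial on $T$. So the trivial motions have codimension at most $\ell(r)$ in $M'$.

The direct sum $U=\bigoplus_{t\in T}U_t$ is a subspace of $M'$. Hence the space $U_0$ of trivial motions in $U$ satisfies
$$\dim U_0\ge\sum_{j=1}^n\kappa_j-\ell(r).\tag{8}$$

In the basis $p_{t_1},\dots,p_{t_{d+1}}$ of $W$, we may regard $U_0$ as a space of skew-symmetric matrices whose $j$-th row ranges over a space of dimension at most $\kappa_j$. Choose unordered pairs of indices whose matrix entries form a basis of $U_0^*$. At most $\kappa_j$ of the chosen pairs contain $j$. Counting incidences gives
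$$\dim U_0\le\frac12\sum_{j=1}^{d+1}\kappa_j\le\frac1d\sum_{j=1}^{d+1}\lambda_j\kappa_j .$$
The second step is Chebyshev's sum inequality: both sequences are non-increasing, and the mean of $\lambda_1,\dots,\lambda_{d+1}$ is $d/2$. Combining this with (8) proves the claim. □

We sum the inequality of Claim 4.5 over all $K=k(r)+D$ indices. The terminal $t_j$ lies in exactly $|I(B_r(t_j))|$ of the sets $X_a$, and it owns at most $d$ indices. By (6),
$$D\bigl(k(r)+D\bigr)\le c(r)+\sum_{j=1}^n\lambda_j\left(D-\binom{\kappa_j}{2}\right)+d\sum_{j=1}^n\binom{\kappa_j}{2}.$$
Since $\sum_j\lambda_j=D$, the terms $D^2$ cancel. Using $\kappa_j\le d$ and Claim 4.6, we obtain
$$D\,k(r)\le c(r)+\frac{d-1}{2}\sum_{j=1}^n(d-\lambda_j)\kappa_j\le c(r)+\binom d2\ell(r).\qquad\square$$

*Proof of Theorem 4.1.* We have $\int_0^\infty\ell(r)\,dr=w(E_T)$ and $\binom d2/D=\frac{d-1}{d+1}$. Lemmas 4.3 and 4.4 give
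$$\int_0^\infty k(r)\,dr\le w(H)+\frac{d-1}{d+1}\,w(E_T).$$
The theorem follows from Lemma 2.1. □

Theorem 4.1 and Proposition 2.2 imply Theorem 1.2. Our bounds also have an algorithmic consequence.

**Corollary 4.7.** *For every $d$, the metric shortest $T$-rigid subgraph problem in $\mathbb{R}^d$ and its local version have randomized polynomial time $\frac{4d}{d+1}$-approximation algorithms, which succeed with probability at least $\frac12$. For the $T$-rigid problem in $\mathbb{R}^3$ the factor is $2$.*

*Proof.* Give the terminals independent, uniformly random coordinates from $\{1,\dots,2dn\}$. Run the greedy algorithm on the rows of the resulting rigidity matrix of $G[T]$.

The independence of a fixed shortest generic base is certified by a non-zero minor of degree at most $dn$. By the Schwartz–Zippel lemma, this minor stays non-zero with probability at least $\frac12$. In that case the algorithm returns a rigid graph of length $L_d(T)$, and Theorems 3.2 and 4.1 apply. □

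## 5 Concluding remarks

We have not determined $\rho_d$ for $d\ge4$ or $\rho_d^{\rm loc}$ for $d\ge3$. We know of no instance with ratio less than $\frac12$.

### 5.1 The counting lemma in other dimensions

The proof of Theorem 3.2 depends on the dimension only through Lemma 3.1. The same lemma with $d$ in place of 3 would give $\rho_d=\frac12$. For $d=2$ the contraction at the start of its proof, applied with the circuit $K_4$, already removes all pinned vertices, so bodies are not needed. For $d\ge4$ the argument with bodies breaks down. Merging two bodies may require the rank to increase by $d$, while Case 3 provides only three new edges.

### 5.2 The local version in three dimensions

Theorem 1.2 gives $\frac13\le\rho_3^{\rm loc}\le\frac12$. The proof of Theorem 3.2 does not apply to this version, because (4) uses the rigidity of the whole graph $H$. By Theorem 4.1, in an instance with ratio bounded away from $\frac12$ from below, the edges at the terminals must carry a constant fraction of the total length.

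## References

[1] A. Agrawal, P. Klein, and R. Ravi, When trees collide: an approximation algorithm for the generalized Steiner problem on networks, *SIAM J. Comput.* 24 (1995) 440–456.

[2] H. Crapo and W. Whiteley, Statics of frameworks and motions of panel structures, a projective geometric introduction, *Structural Topology* 6 (1982) 43–82.

[3] J. Cruickshank, B. Jackson, T. Jordán, and S. Tanigawa, Rigidity of graphs and frameworks: a matroid theoretic approach, arXiv:2508.11636, 2025.

[4] E.N. Gilbert and H.O. Pollak, Steiner minimal trees, *SIAM J. Appl. Math.* 16 (1968) 1–29.

[5] M.X. Goemans and D.P. Williamson, A general approximation technique for constrained forest problems, *SIAM J. Comput.* 24 (1995) 296–317.

[6] T. Jordán, Y. Kobayashi, R. Mahara, and K. Makino, The Steiner problem for count matroids, manuscript, December 2020.

[7] M.R. Vaughan-Lee, Breadth and commutator subgroups of $p$-groups, *J. Algebra* 32 (1974) 278–285.
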